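# Radius-Independent Multipliers for Vector Variational Inequalities on Local $\mathcal L$-Retracts: Existence under Compactness, Characterization, and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one multiplier can serve for all radii in the Ekeland-type optimality condition for an approximate solution to a vector variational inequality with a solid ordering cone. This is known for convex data. We prove it for every closed feasible set that is a local $\mathcal L$-retract, provided that the operator at the solution is compact. This covers epi-Lipschitz sets and Lipschitz submanifolds whenever there are finitely many criteria or finitely many variables. The multiplier also satisfies a stronger, integral inequality. For convex data, this inequality characterizes approximate solutions up to the optimal factor $\kappa=3.591\ldots$, where $\kappa\ln\kappa=\kappa+1$. In the nonconvex setting, the compactness assumption can be dropped for all problems exactly when the dual cone has a norm compact base. The result fails for sets with Hölder boundary and for limiting normal cones.

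**Keywords.** Approximate solutions; Improvement set; KKM-Fan theorem; Optimality conditions; Vector variational inequalities; Weak slope.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and their approximate solutions have been studied under several notions of tolerance. Chen and Craven [2] translated the ordering cone, Yang and Zheng [3] allowed an error in norm, and Gao et al. [4] used co-radiant sets. Tang, Lang and Yang [5] brought these models together by means of improvement sets [6].

The necessary conditions in [5] have the following form. If $\bar x$ is an approximate solution on a set $A$, then, for each radius $\lambda>0$, there is $\hat x\in A$ with

$$\|\hat x-\bar x\|\le\lambda,\qquad 0\in F(\bar x)^*c+\frac{\varepsilon}{\lambda}\mathbb B_{X^*}+N(A,\hat x).\tag{1.1}$$

Here $c$ is a nonzero positive functional and $\varepsilon$ measures the tolerance. For convex data, $c$ is obtained by separation, before $\lambda$ is chosen [5, Theorem 4.3]. For a general closed set, it is a subgradient of a nonlinear scalarization at an Ekeland point, so it depends on $\lambda$ [5, Theorem 4.6]. The radius is also fixed first in the other nonconvex multiplier rules of this kind known to us; see, for instance, [4, 7, 8].

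This difference suggests a question. *Does an approximate solution to a nonconvex problem have one multiplier that works for all radii?* Separation gives no answer, since every linear scalarization of such a problem may be unbounded below.

We show that the answer is affirmative if $F(\bar x)$ is compact and $A$ is locally an $\mathcal L$-retract in the sense of Ben-El-Mechaiekh and Kryszewski [9]. Let $R(c,\lambda)$ denote the infimum of the residuals of the exact multiplier rule within distance $\lambda$ of $\bar x$. Condition (1.1) bounds $\lambda R(c,\lambda)$ by $\varepsilon$. We obtain one multiplier with the stronger property

$$\int_0^\infty R(c,\lambda)\,d\lambda\le\varepsilon .$$

In particular, when $F(\bar x)$ is compact, the conclusion of [5, Theorem 4.3] holds on these nonconvex sets with the same constant. To our knowledge, the corresponding statement is new even for smooth unconstrained multiobjective programs.

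Several earlier ideas enter the proofs. The weak slope and the patching of local deformations are due to Degiovanni and Marzocchi [10] and Corvellec et al. [11]. For a single criterion, no multiplier has to be selected, and estimates involving integrals of slopes are known; see Zhong [12] and Corvellec [13]. The closest precedent for selecting a functional by a fixed point argument is the two-set mean value inequality of Clarke and Ledyaev [14], together with its dual form by Lewis and Ralph [15]. Those results produce one subgradient of a scalar function, whereas we need a scalarization that is nearly critical at every scale. The constant $\kappa$ also arises from averaging over geometric scales in the minimum latency problem [16].

The paper is organized as follows. Section 2 collects the definitions and tools. Section 3 proves the existence of radius-independent multipliers. Section 4 gives the sharp converse in the convex setting and examines the assumptions in the nonconvex setting. Section 5 concludes the paper.

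## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces. We write $\mathbb B(x,\lambda)$ for a closed ball, $\mathbb B_{X^*}$ for the closed unit ball of $X^*$, and $d_A$ for the distance to a set $A$. For nonempty $D\subset Y$, put

$$\varepsilon_D(c):=\inf_{e\in D}\langle c,e\rangle\quad(c\in Y^*),\qquad D^+:=\{c\in Y^*:\varepsilon_D(c)\ge0\}.$$

The function $\varepsilon_D$ is concave and weak\* upper semicontinuous, and it may take the value $-\infty$.

Throughout, $K\ne Y$ is a closed convex cone and $k_0\in\operatorname{int}(K)$ is fixed. The set

$$\Theta:=\{c\in K^+:\langle c,k_0\rangle=1\}$$

is a nonempty, bounded, weak\* compact convex base of $K^+$. It carries the weak\* topology unless the norm is mentioned.

For a closed set $A\subset X$ and $a\in A$, the Clarke tangent cone $T(A,a)$ consists of the vectors $v$ such that $d_A(y+tv)/t\to0$ as $y\to a$ in $A$ and $t\downarrow0$. It is a closed convex cone, and its polar is the Clarke normal cone $N(A,a)$. For a locally Lipschitz function $g$, the Clarke subdifferential $\partial g(a)$ is convex and weak\* compact, and its support function is the generalized directional derivative $g^\circ(a;\cdot)$. We refer to [17] for these facts.

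**Definition 2.1.** [5, 6] A nonempty set $E\subset Y$ is an *improvement set* if $E+K=E$ and $0\notin E$. Let $F:X\to L(X,Y)$ and $\bar x\in A$. We write

(i) $\bar x\in\mathrm{Sol(EWVVI)}$ if $F(\bar x)(A-\bar x)\cap(-\operatorname{int}(E))=\emptyset$;

(ii) $\bar x\in\mathrm{Sol(EVVI)}$ if $F(\bar x)(A-\bar x)\cap(-E)=\emptyset$.

In what follows, $A$ is closed and $E$ is an improvement set. Clearly $\mathrm{Sol(EVVI)}\subset\mathrm{Sol(EWVVI)}$.

**Definition 2.2.** The *residual* of $c\in Y^*$ at $\bar x\in A$ and radius $\lambda>0$ is

$$R(c,\lambda):=\inf\{\|F(\bar x)^*c+x^*\|:\ x\in A\cap\mathbb B(\bar x,\lambda),\ x^*\in N(A,x)\}.$$

The residual is nonincreasing in $\lambda$ and positively homogeneous in $c$. To bound it from below, we use the inequality

$$\|\xi+x^*\|\,\|v\|\ge-\langle\xi,v\rangle,\qquad \xi\in X^*,\ x^*\in N(A,x),\ v\in T(A,x).\tag{2.1}$$

The following is a local form of a notion from [9].

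**Definition 2.3.** The set $A$ is a *local $\mathcal L$-retract* if, for each $a\in A$, there are a neighborhood $U$ of $a$ in $X$, a constant $L>0$, and a continuous mapping $r:U\to A$ such that

$$\|r(x)-x\|\le L\,d_A(x),\qquad\forall x\in U.\tag{2.2}$$

**Remark 2.1.** (i) A Lipschitz mapping $r:U\to A$ that fixes $A\cap U$ satisfies (2.2) near $a$. Hence epi-Lipschitz sets, Lipschitz submanifolds, and graphs of locally Lipschitz mappings are local $\mathcal L$-retracts.

(ii) So is every closed convex set. Indeed, take a locally finite partition of unity $(\beta_a)$ on $X\setminus A$ subordinate to the open sets $\{x:\|x-a\|<2d_A(x)\}$, $a\in A$. Put $r(x)=\sum_a\beta_a(x)a$ off $A$ and $r(x)=x$ on $A$. Then (2.2) holds with $L=2$, which also gives continuity at the points of $A$.

**Definition 2.4.** [10] Let $g$ be a continuous real function on a metric space $(M,d)$. A real number $\alpha$ is an *admissible rate* for $g$ at $x$ if there are $\delta>0$ and a continuous mapping $H:\mathbb B(x,\delta)\times[0,\delta]\to M$ such that

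$$d(H(y,t),y)\le t,\qquad g(H(y,t))\le g(y)-\alpha t$$

for all $(y,t)$. The *weak slope* $|dg|(x)$ is the supremum of the admissible rates.

The choice $H(y,t)=y$ shows that $|dg|(x)\ge0$, and every $\alpha<|dg|(x)$ is admissible. A rate that is admissible at $x$ is admissible at all nearby points, so $|dg|$ is lower semicontinuous. Adding to $g$ a function that is $\ell$-Lipschitz near $x$ changes $|dg|(x)$ by at most $\ell$.

## 3. Existence Theorems

In this section, we first construct the multiplier in a complete metric space and then pass to Clarke normal cones. The idea is to let all linear scalarizations descend from $\bar x$ at once, continuously in the multiplier. The following lemma then selects a multiplier whose descent does not exceed the tolerance.

**Lemma 3.1.** (KKM-Fan Theorem) [18] *Let $Q$ be a nonempty subset of a Hausdorff topological vector space $V$, and let $G(b)\subset V$ be closed for each $b\in Q$. Suppose that one of these sets is compact and that $\operatorname{conv}\{b_1,\dots,b_n\}\subset\bigcup_iG(b_i)$ for all $b_1,\dots,b_n\in Q$. Then $\bigcap_{b\in Q}G(b)\neq\emptyset$.*

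Let $(M,d)$ be a complete metric space and $\bar x\in M$. Let $f:M\to Y$ be Lipschitz on bounded sets, with $f(\bar x)=0$, and write $f_c:=\langle c,f\rangle$. Denote by $\ell_\lambda(b,c)$ the Lipschitz constant of $f_b-f_c$ on $\mathbb B(\bar x,\lambda)$. We assume that

$$\ell_\lambda(b,c)\to0\ \text{ as }c\to b\text{ in }\Theta,\qquad\forall b\in\Theta,\ \forall\lambda>0.\tag{C}$$

This is automatic if $\dim Y<\infty$. For $\lambda\ge0$, put

$$W(c,\lambda):=\inf\{|df_c|(x):x\in\mathbb B(\bar x,\lambda)\}.$$

This quantity is finite and nonincreasing in $\lambda$, and

$$|W(b,\lambda)-W(c,\lambda)|\le\ell_{\Lambda+1}(b,c)\qquad\text{whenever }0\le\lambda\le\Lambda.\tag{3.1}$$

**Lemma 3.2.** *Assume* (C). *For all $\Lambda,\eta>0$, there is a continuous mapping $h:\Theta\to M$ such that*

$$f_c(h(c))\le-\int_0^\Lambda W(c,\lambda)\,d\lambda+\eta\Lambda,\qquad\forall c\in\Theta.$$

*Proof.* Let $\mathcal P$ be the set of pairs $(s,h)$, where $s\in[0,\Lambda]$ and $h:\Theta\to M$ is continuous, such that

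$$d(h(c),\bar x)\le s,\qquad f_c(h(c))\le-\int_0^s\big(W(c,\lambda)-\eta\big)\,d\lambda,\qquad\forall c\in\Theta.\tag{3.2}$$

It contains the pair with $s=0$ and $h\equiv\bar x$. Order $\mathcal P$ by declaring $(s,h)\preceq(s',h')$ if $d(h(c),h'(c))\le s'-s$ for all $c$.

Along a chain, the mappings $h$ converge uniformly as $s$ increases to its supremum, because $M$ is complete. The limit is continuous and satisfies (3.2), so it gives an upper bound of the chain. By Zorn's lemma, $\mathcal P$ has a maximal element $(s,h)$. It suffices to prove that $s=\Lambda$.

Suppose that $s<\Lambda$. For $b\in\Theta$, the rate $W(b,s)-\eta/3$ is admissible for $f_b$ at $h(b)$. Choose corresponding $\delta_b\in(0,1/2)$ and $H_b$. All points moved by $H_b$, and their images, lie in $\mathbb B(\bar x,\Lambda+1)$. Choose an open neighborhood $U_b$ of $b$ on which

$$\ell_{\Lambda+1}(b,c)<\eta/3,\qquad d(h(c),h(b))<\delta_b/2 .$$

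For $c\in U_b$ and $(y,t)$ in the domain of $H_b$, it follows from (3.1) that

$$f_c(H_b(y,t))-f_c(y)\le-\Big(W(b,s)-\frac{2\eta}3\Big)t\le-\big(W(c,s)-\eta\big)t.\tag{3.3}$$

Take a finite subcover $U_{b_1},\dots,U_{b_n}$ of $\Theta$ and a continuous partition of unity $\beta_1,\dots,\beta_n$ with $\operatorname{supp}\beta_i\subset U_{b_i}$. Let $t:=\min\{\Lambda-s,\delta_{b_1}/2,\dots,\delta_{b_n}/2\}$. Define $h_0:=h$ and

$$h_i(c):=\begin{cases}H_{b_i}\big(h_{i-1}(c),t\beta_i(c)\big),&c\in U_{b_i},\\ h_{i-1}(c),&c\notin U_{b_i}.\end{cases}$$

By induction, $d(h_i(c),h(c))\le t\sum_{j\le i}\beta_j(c)\le t$, so these mappings are well defined. Each $h_i$ is continuous, since it is continuous on $U_{b_i}$ and equals $h_{i-1}$ off $\operatorname{supp}\beta_i$.

Adding the inequalities (3.3) and using the monotonicity of $W(c,\cdot)$, we obtain

$$f_c(h_n(c))-f_c(h(c))\le-\big(W(c,s)-\eta\big)t\le-\int_s^{s+t}\big(W(c,\lambda)-\eta\big)\,d\lambda .$$

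Thus $(s+t,h_n)\in\mathcal P$ is strictly larger than $(s,h)$, which is a contradiction. □

**Theorem 3.1.** *Let $M$, $\bar x$, and $f$ be as above, and assume* (C). *Let $D\subset Y$ be a nonempty convex set such that $f(M)\cap(-D-\operatorname{int}(K))=\emptyset$. Then there is $c\in\Theta$ such that*

$$\int_0^\infty W(c,\lambda)\,d\lambda\le\varepsilon_D(c).\tag{3.4}$$

*For this $c$ and every $\lambda>0$, there is $\hat x\in\mathbb B(\bar x,\lambda)$ with $|df_c|(\hat x)\le\varepsilon_D(c)/\lambda$.*

*Proof.* Separating the single point $f(x)$ from the open convex set $-D-\operatorname{int}(K)$, we see that

$$\forall x\in M\ \ \exists b\in\Theta:\qquad f_b(x)+\varepsilon_D(b)\ge0.\tag{3.5}$$

In particular, $Q:=\{b\in\Theta:\varepsilon_D(b)>-\infty\}$ is nonempty.

Fix $\Lambda>0$, and take $h$ from Lemma 3.2 with $\eta=\Lambda^{-2}$. For $b\in Q$, put

$$G(b):=\{c\in\Theta:\ f_b(h(c))+\varepsilon_D(b)\le f_c(h(c))+\varepsilon_D(c)\}.$$

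Since $f\circ h$ is norm continuous and $\Theta$ is bounded, the functions $c\mapsto f_b(h(c))$ and $c\mapsto f_c(h(c))$ are continuous. Since $\varepsilon_D$ is upper semicontinuous, $G(b)$ is compact.

Let $c$ be a convex combination of $b_1,\dots,b_n\in Q$. The function $b\mapsto f_b(h(c))+\varepsilon_D(b)$ is concave, so its value at $c$ is at least its value at some $b_i$. That is, $c\in G(b_i)$.

Lemma 3.1 now gives $c\in\bigcap_{b\in Q}G(b)$. Applying (3.5) to $x=h(c)$, we get $f_c(h(c))+\varepsilon_D(c)\ge0$. By the choice of $h$, the set

$$\Theta_\Lambda:=\Big\{c\in\Theta:\int_0^\Lambda W(c,\lambda)\,d\lambda\le\varepsilon_D(c)+\frac1\Lambda\Big\}$$

is therefore nonempty. It is closed by (C) and (3.1), and it decreases as $\Lambda$ increases. By compactness, some $c$ belongs to all the sets $\Theta_\Lambda$. This proves (3.4).

Finally, let $\lambda>0$. If $\lambda W(c,\lambda)<\varepsilon_D(c)$, then $\hat x$ exists by the definition of $W$. Otherwise, (3.4) and monotonicity force $W(c,\mu)=\varepsilon_D(c)/\lambda$ for all $\mu\in(0,\lambda]$. The lower semicontinuity of the weak slope then allows us to take $\hat x=\bar x$. □

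For $A=X$, the following comparison is known [10]. Condition (2.2) allows the usual argument to be carried out on $A$.

**Lemma 3.3.** *Let $A$ be a local $\mathcal L$-retract, let $a\in A$, and let $g:X\to\mathbb R$ be locally Lipschitz. Then*

$$\min\{\|\zeta\|:\zeta\in\partial g(a)+N(A,a)\}\le|d(g|_A)|(a).$$

*Proof.* The minimum is attained because $\partial g(a)+N(A,a)$ is weak\* closed. We may assume that it is positive. Let $\alpha\ge0$ be smaller than this minimum. The weak\* closed convex set $\partial g(a)+N(A,a)+\alpha\mathbb B_{X^*}$ does not contain $0$. Hence there is a unit vector $v$ such that

$$\langle\xi+x^*,v\rangle<-\alpha,\qquad\forall\xi\in\partial g(a),\ \forall x^*\in N(A,a).$$

It follows that $v\in T(A,a)$ and $g^\circ(a;v)<-\alpha$.

Take $r$ and $L$ from (2.2), a Lipschitz constant $\ell$ of $g$ near $a$, and $\eta>0$. For $y\in A$ near $a$ and small $s\ge0$, we have

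$$g(y+sv)\le g(y)-\alpha s,\qquad\|r(y+sv)-(y+sv)\|\le L\eta s .$$

Consequently, $H(y,t):=r\big(y+tv/(1+L\eta)\big)$ shows that $(\alpha-\ell L\eta)/(1+L\eta)$ is an admissible rate for $g|_A$ at $a$. Letting $\eta\downarrow0$ gives $|d(g|_A)|(a)\ge\alpha$. □

We can now answer the question of the introduction.

**Theorem 3.2.** *Let $A$ be a local $\mathcal L$-retract, and let $\bar x\in\mathrm{Sol(EWVVI)}$. Suppose that $F(\bar x)^*(\Theta)$ is norm compact. Then, for every nonempty convex set $D\subset\operatorname{cl}(E)$, there is $c\in K^+\cap D^+$ with $\|c\|=1$ such that*

$$\int_0^\infty R(c,\lambda)\,d\lambda\le\varepsilon_D(c),\tag{3.6}$$

*and such that, for every $\lambda>0$, some $\hat x\in A\cap\mathbb B(\bar x,\lambda)$ satisfies*

$$0\in F(\bar x)^*c+\frac{\varepsilon_D(c)}{\lambda}\mathbb B_{X^*}+N(A,\hat x).\tag{3.7}$$

*Proof.* Put $M:=A$ and $f(x):=F(\bar x)(x-\bar x)$. Then $\ell_\lambda(b,c)\le\|F(\bar x)^*(b-c)\|$. The operator $F(\bar x)^*$ is weak\* continuous, and the weak\* and norm topologies agree on the norm compact set $F(\bar x)^*(\Theta)$. Thus (C) holds. Moreover,

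$$D+\operatorname{int}(K)\subset E+\operatorname{int}(K)\subset\operatorname{int}(E),$$

so Theorem 3.1 applies. By Lemma 3.3, the resulting $c\in\Theta$ satisfies (3.6) and (3.7). Inequality (3.6) gives $c\in D^+$. Both conclusions are preserved when $c$ is divided by its norm. □

**Remark 3.1.** (i) The compactness assumption holds if $F(\bar x)$ is a compact operator, in particular if $X$ or $Y$ is finite-dimensional. It also holds if $\Theta$ is norm compact. The set $A$ need not be bounded.

(ii) If $E$ is convex, take $D=E$. Then $c\in E^+\setminus\{0\}$, and (3.7) is exactly the conclusion of [5, Theorem 4.3], which assumes that $A$ is convex.

(iii) For an arbitrary $E$, take $D=\{e\}$ with $e\in\operatorname{cl}(E)$. For each $\varepsilon>d_E(0)$, we obtain one $c\in K^+$ of norm one that satisfies (1.1) for all $\lambda$. If $\operatorname{cl}(E)$ has an element of least norm, as it does when $\dim Y<\infty$, we may take $\varepsilon=d_E(0)$. This is the constant of [5, Theorem 4.6].

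The same argument applies to nonlinear multiobjective programs.

**Corollary 3.1.** *Let $A$ be a local $\mathcal L$-retract, let $g_1,\dots,g_m:X\to\mathbb R$ be Lipschitz on bounded sets, and let $\bar x\in A$ and $\varepsilon\ge0$. Suppose that no $x\in A$ satisfies $g_i(x)<g_i(\bar x)-\varepsilon$ for all $i$. Then there are weights $c_i\ge0$ with $\sum_ic_i=1$ such that, for every $\lambda>0$, some $\hat x\in A\cap\mathbb B(\bar x,\lambda)$ satisfies*

$$0\in\partial\Big(\sum_{i=1}^mc_ig_i\Big)(\hat x)+\frac\varepsilon\lambda\mathbb B_{X^*}+N(A,\hat x).$$

*Proof.* Apply Theorem 3.1 and Lemma 3.3 with $M=A$, $f=(g_i-g_i(\bar x))_{i\le m}$, $K=\mathbb R^m_+$, $k_0=(1,\dots,1)$, and $D=\{\varepsilon k_0\}$. □

**Remark 3.2.** These weights need not make $\bar x$ an approximate minimizer of the weighted sum. For example, let $A=\{x\in\mathbb R^2:\max\{x_1,x_2\}\ge0\}$, $g_i(x)=x_i$, and $\bar x=0$. The hypotheses hold, but every weighted sum is unbounded below on $A$.

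## 4. Characterization and Sharpness of the Optimality Conditions

This section first shows that the integral condition has a converse for convex data. It then examines the assumptions of Theorem 3.2.

### 4.1. Sufficient Conditions in the Convex Setting

Let $\kappa=3.591\ldots$ be the solution of $\kappa\ln\kappa=\kappa+1$. The tangent line to the logarithm at $\kappa$ gives

$$\ln t\le\frac{t+1}{\kappa},\qquad\forall t>0.\tag{4.1}$$

**Theorem 4.1.** *Let $A$ be closed and convex, and let $\bar x\in A$. Then the following statements hold.*

(i) *If $E$ is convex and $\bar x\in\mathrm{Sol(EWVVI)}$, then $\int_0^\infty R(c,\lambda)\,d\lambda\le\varepsilon_E(c)$ for some $c\in E^+\setminus\{0\}$.*

(ii) *If $\kappa\int_0^\infty R(c,\lambda)\,d\lambda\le\varepsilon_E(c)$ for some $c\in E^+\setminus\{0\}$, then $\bar x\in\mathrm{Sol(EWVVI)}$. If this inequality is strict, then $\bar x\in\mathrm{Sol(EVVI)}$.*

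(iii) *No smaller constant can replace $\kappa$ in* (ii) *for all finite-dimensional spaces $X$, even when $Y=\mathbb R$.*

*Proof.* For $c\in Y^*$, put $\xi:=F(\bar x)^*c$ and $\Gamma:=\sup_{x\in A}\langle\xi,\bar x-x\rangle\ge0$.

(i) As in [5, Theorem 4.1], separating $F(\bar x)(A-\bar x)$ from $-\operatorname{int}(E)$ gives $c\ne0$ with $\Gamma\le\varepsilon_E(c)$. In particular, $c\in E^+$. Apply Theorem 3.1 to the real function $\langle\xi,\cdot-\bar x\rangle$ on $A$, with the cone $\mathbb R_+$ and $D=\{\Gamma\}$. By Remark 2.1 (ii) and Lemma 3.3, we get $\int_0^\infty R(c,\lambda)\,d\lambda\le\Gamma$.

(ii) Put $g(\lambda):=\sup\{\langle\xi,\bar x-x\rangle:x\in A\cap\mathbb B(\bar x,\lambda)\}$. This function is nondecreasing, and its limits at $0$ and $\infty$ are $0$ and $\Gamma$.

Let $\hat x\in A\cap\mathbb B(\bar x,\lambda)$, $x^*\in N(A,\hat x)$, and $x\in A\cap\mathbb B(\bar x,\kappa\lambda)$. By the convexity of $A$,

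$$\langle\xi,\hat x-x\rangle\le\langle\xi+x^*,\hat x-x\rangle\le(\kappa+1)\lambda\|\xi+x^*\|.$$

Hence $g(\kappa\lambda)-g(\lambda)\le(\kappa+1)\lambda R(c,\lambda)$. Dividing by $\lambda$ and integrating over $[a,b]\subset(0,\infty)$ yields

$$(\kappa+1)\int_a^bR(c,\lambda)\,d\lambda\ge\int_b^{\kappa b}\frac{g(\lambda)}\lambda\,d\lambda-\int_a^{\kappa a}\frac{g(\lambda)}\lambda\,d\lambda\ge\big(g(b)-g(\kappa a)\big)\ln\kappa .$$

Letting $a\downarrow0$ and $b\to\infty$, we obtain $\Gamma\le\kappa\int_0^\infty R(c,\lambda)\,d\lambda$.

If $F(\bar x)(x-\bar x)=-e$ for some $x\in A$ and $e\in E$, then $\Gamma\ge\langle c,e\rangle\ge\varepsilon_E(c)$. The last inequality is strict when $e\in\operatorname{int}(E)$. Both assertions follow.

(iii) Fix $q>1$ and an integer $n$ with $n\ln q>1$. For $0\le j\le n$, put $\lambda_j:=q^j$ and $u_j:=\lambda_je_j$, where $e_0,\dots,e_n$ is the standard basis of $\mathbb R^{n+1}$. For $j<n$, let $\xi_j\in\mathbb R^{n+1}$ have $j$th coordinate $1/(\kappa\lambda_j)$ and all other coordinates $-1/(\kappa\lambda_j)$. Let $\xi_n:=0$. Define

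$$a_j(u):=-\ln\lambda_j+\langle\xi_j,u-u_j\rangle,\qquad\varphi:=\max_{0\le j\le n}a_j .$$

For $j<n$ and $i\ne j$, inequality (4.1) gives

$$a_j(u_i)=-\ln\lambda_j-\frac{\lambda_i/\lambda_j+1}{\kappa}\le-\ln\lambda_i .$$

Also $a_n(u_i)=-\ln\lambda_n\le-\ln\lambda_i$. Therefore $\varphi(u_j)=-\ln\lambda_j$ and $\xi_j\in\partial\varphi(u_j)$ for all $j$. Furthermore, $\varphi(0)=a_0(0)=-1/\kappa$, $\xi_0\in\partial\varphi(0)$, and $\min\varphi=-n\ln q$.

Equip $X:=\mathbb R^{n+1}\times\mathbb R$ with the norm $\max\{\|u\|_1,|t|\}$. Let $A:=\operatorname{epi}(\varphi)$, $\bar x:=(0,-1/\kappa)$, $F(\bar x)(u,t):=t$, and $K:=\mathbb R_+$. The point $(u_j,\varphi(u_j))$ is at distance $\lambda_j$ from $\bar x$, and $(\xi_j,-1)$ is normal to $A$ there. Likewise, $(\xi_0,-1)$ is normal to $A$ at $\bar x$. Thus

$$R(1,\lambda)\le\begin{cases}1/\kappa,&0<\lambda<1,\\ 1/(\kappa\lambda_j),&\lambda_j\le\lambda<\lambda_{j+1},\ j<n,\\ 0,&\lambda\ge\lambda_n.\end{cases}$$

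It follows that

$$\int_0^\infty R(1,\lambda)\,d\lambda\le\frac{1+n(q-1)}{\kappa},\qquad\text{whereas}\qquad\Gamma=n\ln q-\frac1\kappa .$$

Given $0<\kappa'<\kappa$, take $q$ close to $1$ and then $n$ large. There is then $\varepsilon$ with $\kappa'\int_0^\infty R(1,\lambda)\,d\lambda<\varepsilon<\Gamma$. For $E=[\varepsilon,\infty)$, the hypothesis of (ii) holds with $\kappa'$ in place of $\kappa$, but $\bar x\notin\mathrm{Sol(EWVVI)}$. □

**Remark 4.1.** For convex data, the integral condition in (i) is thus necessary for solving (EWVVI) with tolerance $E$, and sufficient for solving it with tolerance $\kappa E$. Unlike [5, Theorem 4.4], this does not require $A$ to be bounded.

The pointwise conditions (1.1) have no such converse with any universal factor. In the example above with $q=2$, they hold for all $\lambda$ with $c=\varepsilon=1$, while $\Gamma\to\infty$ as $n\to\infty$.

### 4.2. Necessity of the Assumptions in the Nonconvex Setting

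In the constructions below, $F$ is constant with value $S$, $\bar x=0$, and $E=3k_0+K$. Thus $\varepsilon_E=3$ on $\Theta$. For a parameter $p>0$, we use the $C^1$ function

$$\psi(t):=\int_0^t\min\{1,(s-1)_+^p\}\,ds,\qquad\text{where } s_+:=\max\{s,0\}.$$

It vanishes on $(-\infty,1]$, and it satisfies $0\le\psi'\le1$ and $\psi(t)\ge t-2$.

**Lemma 4.1.** *Let $Z$ be a closed subspace of $Y$, and let $\rho:Z\to Z$ be locally Lipschitz with $\|\rho\|\le b$, where $b>0$. Suppose that*

$$\forall y\in Z\ \ \exists c\in\Theta:\qquad\langle c,y\rangle\ge-\tfrac12,\quad\langle c,\rho(y)\rangle\ge1.\tag{4.2}$$

*Then, for every $n\ge1$, there is a problem on a local $\mathcal L$-retract, with $E=3k_0+K$ and $\bar x\in\mathrm{Sol(EVVI)}$, such that*

$$\sup_{\lambda>0}\lambda R(c,\lambda)\ge\frac n{2b},\qquad\forall c\in\Theta.$$

*Proof.* Equip $X:=\mathbb R\times Z\times Z$ with the sum norm, take $p=1$, and put

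$$A:=\{(t,y,z):z=\psi(t)\rho(ny)\},\qquad S(t,y,z):=-tk_0+ny+z .$$

The set $A$ is the graph of a locally Lipschitz mapping, so it is a closed local $\mathcal L$-retract. For $(t,y,z)\in A$, the functional given by (4.2) at $ny$ satisfies

$$\langle c,S(t,y,z)\rangle\ge-t-\tfrac12+\psi(t)>-3 .$$

Hence $0\in\mathrm{Sol(EVVI)}$. Now fix $c\in\Theta$, and let $\theta$ be the norm of its restriction to $Z$.

*Case 1: $\theta\le1/(2b)$.* Since $\psi'$ and $\rho$ are continuous, $v:=(1,0,\psi'(t)\rho(ny))$ is a Clarke tangent vector at $(t,y,z)\in A$. We have $\|v\|\le1+b$ and $\langle S^*c,v\rangle\le-1+\theta b\le-1/2$. By (2.1), $R(c,\lambda)\ge1/(2+2b)$ for all $\lambda$, so the supremum is infinite.

*Case 2: $\theta>1/(2b)$.* Near each of its points with $t<1$, the set $A$ coincides with the subspace $\{z=0\}$. Hence every $(0,w,0)$ with $w\in Z$ is tangent there. By (2.1), $R(c,\lambda)\ge n\theta$ for all $\lambda<1$. Letting $\lambda\uparrow1$ completes the proof. □

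**Theorem 4.2.** *For fixed $Y$ and $K$, consider all problems in which $X$ is a Banach space, $A$ is a closed local $\mathcal L$-retract, $E$ is a convex improvement set, and $\bar x\in\mathrm{Sol(EWVVI)}$. The following statements are equivalent.*

(i) *The base $\Theta$ is norm compact.*

(ii) *Every such problem has $c\in E^+\setminus\{0\}$ with $\int_0^\infty R(c,\lambda)\,d\lambda\le\varepsilon_E(c)$.*

(iii) *There is $C>0$ such that every such problem has $c\in K^+\setminus\{0\}$ with $\lambda R(c,\lambda)\le C\varepsilon_E(c)$ for all $\lambda>0$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii). Since $E^+\subset K^+$ and $R(c,\cdot)$ is nonincreasing, (ii) implies (iii) with $C=1$.

Suppose that (i) fails. By Lemma 4.1 and homogeneity, it suffices to construct $Z$ and $\rho$ satisfying (4.2).

Put $m:=\sup_{c\in\Theta}\|c\|$. The identity of $\Theta$ is not weak\*-to-norm continuous. Hence there are $c_0\in\Theta$ and $\alpha>0$ such that every neighborhood of $c_0$ contains some $c\in\Theta$ with $\|c-c_0\|>\alpha$. For such $c$, take a unit vector $y$ with $\langle c-c_0,y\rangle>\alpha$, and set

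$$e:=\frac{y-\langle c_0,y\rangle k_0}{\langle c-c_0,y\rangle}.$$

Then $\langle c_0,e\rangle=0$, $\langle c,e\rangle=1$, and $\|e\|\le\beta:=(1+m\|k_0\|)/\alpha$.

Let $\tau:=1/(2+2m\beta)$. Inductively, we obtain $c_j\in\Theta$ and $e_j\in\ker c_0$, for $j\ge1$, such that

$$\|e_j\|\le\beta,\qquad\langle c_j,e_j\rangle=1,\qquad|\langle c_j,e_i\rangle|\le\frac{\tau}{2j}\quad(i<j).$$

Let $Z$ be the closed linear span of the vectors $e_j$. Since $(c_j)$ is bounded, $\langle c_j,y\rangle\to0$ for every $y\in Z$.

Define a bounded Lipschitz path $\gamma:[1,\infty)\to Z$ by

$$\gamma(j+s):=\frac2\tau\big((1-s)e_j+se_{j+1}\big),\qquad j\ge1,\ 0\le s\le1 .$$

If $s\le\tau$, then $\langle c_j,\gamma(j+s)\rangle\ge\frac2\tau\big(1-s(1+m\beta)\big)\ge1$. If $s\ge\tau$, then $\langle c_{j+1},\gamma(j+s)\rangle\ge\frac2\tau(s-\tau/2)\ge1$. Thus

$$\forall t\ge1\ \ \exists j\ge t-1:\qquad\langle c_j,\gamma(t)\rangle\ge1.\tag{4.3}$$

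For $y\in Z$, put

$$\nu(y):=2+\sum_{j\ge1}j\,\big(4|\langle c_j,y\rangle|-1\big)_+,\qquad\rho(y):=\gamma(\nu(y)).$$

The sum is locally finite, because $(c_j)$ is bounded and tends to zero pointwise on $Z$. Hence $\rho$ is bounded and locally Lipschitz. If $|\langle c_j,y\rangle|>1/2$, then $\nu(y)>j+2$. Therefore the index $j$ given by (4.3) for $t=\nu(y)$ satisfies $|\langle c_j,y\rangle|\le1/2$. This proves (4.2). □

**Remark 4.2.** (i) Let $Y=C(\Omega)$ with its usual cone and $k_0\equiv1$, where $\Omega$ is a compact Hausdorff space. Distinct Dirac measures are at distance $2$. Hence the statements of Theorem 4.2 hold if and only if $\Omega$ is finite.

(ii) Theorem 3.2 in turn implies Brouwer's theorem. Let $Y=\mathbb R\times\mathbb R^d$, $K=\{(t,y):t\ge\|y\|_2\}$, $k_0=(1,0)$, and $Z=\{0\}\times\mathbb R^d$. Suppose that $r$ were a Lipschitz retraction of the Euclidean unit ball onto its sphere. Put $\rho(y)=r(2y)$ for $\|y\|_2\le1/2$ and $\rho(y)=y/\|y\|_2$ otherwise. Then (4.2) holds with $c=(1,\rho(y))$, so Lemma 4.1 contradicts Theorem 3.2. The nonexistence of such a retraction is a classical equivalent form of Brouwer's theorem.

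The next example shows that $d_A(x)$ cannot be replaced in (2.2) by $d_A(x)^\alpha$ for any $\alpha\in(0,1)$. This is so even with two variables, two criteria, and an arbitrarily large fixed factor in front of the tolerance.

**Example 4.1.** Let $X=Y=\mathbb R^2$ with the Euclidean norm, $K=\mathbb R^2_+$, and $k_0=(1,1)$. Take $p=1/\alpha-1$ and $n\ge1$, and put

$$A:=\{(t,y):n|y|\ge\psi(t)\},\qquad S(t,y):=(ny-t,\,-ny-t).$$

The inverse $\chi$ of $\psi|_{[1,\infty)}$ is $\alpha$-Hölder on bounded sets, and $A=\{(t,y):t\le\chi(n|y|)\}$. Hence the retraction $r(t,y):=(\min\{t,\chi(n|y|)\},y)$ locally satisfies $\|r(x)-x\|\le L\,d_A(x)^\alpha$. On $A$, the larger coordinate of $S(t,y)$ is $n|y|-t\ge-2$. Thus $0\in\mathrm{Sol(EVVI)}$.

Let $\sigma(y)$ be the sign of $y$, with $\sigma(0)=1$. For $(t,y)\in A$ and $s\ge0$, the point

$$\Big(t+s,\ y+\frac{\sigma(y)}n\big(\psi(t+s)-\psi(t)\big)\Big)$$

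belongs to $A$. Since $\psi$ is $C^1$, and $\psi'(t)=0$ at the points of $A$ with $y=0$, it follows that $v:=(1,\sigma(y)\psi'(t)/n)$ is a Clarke tangent vector at $(t,y)$.

Write $c\in\Theta$ as $c=\frac12(1+\theta,1-\theta)$ with $|\theta|\le1$, so that $S^*c=(-1,n\theta)$. If $|\theta|<1$, then (2.1) gives $R(c,\lambda)\ge(1-|\theta|)/2$ for all $\lambda$. If $|\theta|=1$, then $R(c,\lambda)=\|S^*c\|\ge n$ for $\lambda<1$, since $\mathbb B(0,\lambda)\subset\operatorname{int}(A)$. Consequently,

$$\sup_{\lambda>0}\lambda R(c,\lambda)\ge n,\qquad\forall c\in\Theta,\tag{4.4}$$

although $\varepsilon_E(c)=3$.

Finally, Clarke normals cannot be replaced by limiting normals in Theorem 3.2.

**Example 4.2.** Keep the data of Example 4.1, but let $A:=\{(t,y):t\le1+n|y|\}$. This union of two half-planes is epi-Lipschitz, and $0\in\mathrm{Sol(EVVI)}$. Thus Theorem 3.2 applies.

All limiting normals to $A$ lie on the two rays $\mathbb R_+(1,\pm n)$. For $|\theta|<1$, the vector $-S^*c=(1,-n\theta)$ is at a positive distance from these rays. For $|\theta|=1$, the argument of Example 4.1 is unchanged. Hence (4.4) holds for the residual defined by limiting normals.

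## 5. Conclusion

For a solid ordering cone, an approximate solution to a vector variational inequality on a local $\mathcal L$-retract has one multiplier for all radii whenever $F(\bar x)^*(\Theta)$ is norm compact. This multiplier satisfies an integral estimate, which for convex data is also sufficient up to the optimal factor $\kappa$. The compactness assumption can be removed for all problems only when the dual cone has a norm compact base, and the linear bound on the retraction cannot be weakened to a Hölder bound.

Two questions are not settled here. The optimality of $\kappa$ was shown with non-Euclidean norms, and the best constant for Hilbert spaces may be smaller. Also, Theorem 4.2 concerns all operators into $Y$ at once, and it does not identify the individual noncompact operators for which the conclusion of Theorem 3.2 remains true.
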